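\documentclass{article}
\usepackage{amssymb, amsmath, amsthm}
\usepackage[a4paper]{geometry}

\theoremstyle{plain}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newcommand{\E}{\mathbb{E}}

\begin{document}

\begin{center}
{\large\textbf{The geometric mean is the only componentwise mean of spanning tree weight vectors that is efficient for all incomplete pairwise comparison matrices}}\\[5mm]
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Each spanning tree of the graph of a pairwise comparison matrix determines a weight vector. Boz\'oki and Tsyganok proved that the geometric mean of these vectors is logarithmic least squares optimal, and asked whether some mean of them is equivalent to another weighting method. The converse of their theorem is proved here. A mean may be any continuous function of a list that preserves constants and depends only on the relative frequencies of the values. It is applied componentwise, after the vectors are scaled in one of the three usual ways or, if the mean is homogeneous, in any monotone way. If the result is Pareto efficient for all connected incomplete matrices of all sizes, then it is the logarithmic least squares solution. Hence the answer is negative for every other efficient weighting method.

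Two further results concern complete matrices. Every non-geometric power mean can be inefficient for every size $n\ge4$, arbitrarily close to consistency. The arithmetic mean of the vectors scaled to unit sum is statistically inconsistent: under independent logarithmic errors with a common symmetric atomless distribution, its bias does not vanish as $n\to\infty$, provided that the true weights have bounded ratios and are not asymptotically equal.
\end{abstract}

\section{Introduction}

A decision maker who compares alternatives in pairs usually gives more answers than are needed to determine their weights, and the answers rarely agree. One way to reconcile them is to calculate a weight vector from every minimal sufficient set of answers, and then to take a mean. This paper is about the choice of that mean.

\subsection{Incomplete pairwise comparison matrices}

A multiplicative pairwise comparison matrix $\mathbf A=[a_{ij}]$ of size $n\ge2$ has positive elements with $a_{ji}=1/a_{ij}$, where $a_{ij}$ estimates the ratio $w_i/w_j$ of two weights \cite{Saaty}. In an incomplete matrix some reciprocal pairs may be missing. The graph of $\mathbf A$ has nodes $1,\dots,n$ and an edge $ij$ for each known pair with $i\neq j$. We write $k\sim i$ if $k$ is a neighbour of $i$. \emph{The graph of every matrix in this paper is assumed to be connected.}

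The additive form of $\mathbf A$ is the skew-symmetric matrix $\mathbf B=[\log a_{ij}]$. Its element $b_{ij}$ estimates $y_i-y_j$, where $\mathbf y=\log\mathbf w$.

\subsection{Logarithmic least squares and efficiency}

The logarithmic least squares (LLS) method minimizes $\sum(b_{ij}-y_i+y_j)^2$ over the known pairs. Its solution is unique up to scaling, and is characterized \cite{BFR} by
\begin{equation}\label{normal}
\sum_{k\sim i}(b_{ik}-y_i+y_k)=0,\qquad i=1,\dots,n.
\end{equation}
For a complete matrix, $y_i$ is the arithmetic mean of row $i$ of $\mathbf B$.

Other methods measure the errors differently. The following requirement does not depend on a choice of objective function \cite{BCC,BF}.

\begin{definition}
A positive vector $\mathbf w$ is efficient if there is no positive vector $\mathbf w'$ such that
$|a_{ij}-w'_i/w'_j|\le|a_{ij}-w_i/w_j|$ for all known elements, with at least one strict inequality.
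\end{definition}

Each neighbour $k$ of $i$ provides an estimate $a_{ik}w_k$ of $w_i$.

\begin{definition}
Alternative $i$ is overrated by $\mathbf w$ if $w_i>a_{ik}w_k$ for all $k\sim i$. It is underrated if $w_i<a_{ik}w_k$ for all $k\sim i$.
\end{definition}

In either case a small change of $w_i$ reduces every error in row and column $i$, and leaves the other errors unchanged. Therefore an efficient vector overrates and underrates no alternative. The same holds for any minimizer of a strictly increasing function of the absolute errors, or of the absolute logarithmic errors.

\subsection{Means of weight vectors calculated from all spanning trees}

Let $T^1,\dots,T^S$ be the spanning trees of the graph. The equations $w^s_i/w^s_j=a_{ij}$ on the edges of $T^s$ determine a vector $\mathbf w^s$ up to a scalar multiplier.

\begin{theorem}[Boz\'oki and Tsyganok \cite{BT}]\label{BT}
The componentwise geometric mean of $\mathbf w^1,\dots,\mathbf w^S$ is an optimal solution of the LLS problem.
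\end{theorem}

The complete case is due to Lundy, Siraj and Greco \cite{LSG}, and the electrical form of the statement goes back to Kirchhoff \cite{Kirchhoff}. The spanning tree approach was, however, introduced with the arithmetic mean \cite{SMK,Tsyganok}. That mean, applied to vectors of unit sum, is still in use \cite{TM}. Boz\'oki and Tsyganok \cite[Section 4]{BT} left open whether some mean of the vectors $\mathbf w^s$ is equivalent to another weighting method. We interpret both the mean and the scaling broadly.

\begin{definition}\label{mean}
A mean $M$ assigns a positive number to every nonempty finite list of positive numbers, in such a way that
\begin{enumerate}
\item[(M1)] $M$ is continuous on the lists of each fixed length;
\item[(M2)] permuting a list, or repeating the whole list several times, does not change $M$;
\item[(M3)] $M(c,\dots,c)=c$.
\end{enumerate}
It is homogeneous if $M(c\mathbf x)=cM(\mathbf x)$ for all $c>0$.
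\end{definition}

Examples are the power means $(\frac1S\sum x_s^p)^{1/p}$, all quasi-arithmetic means, the Gini and Lehmer means, the median, the minimum and the maximum. Monotonicity and differentiability are not required.

\begin{definition}
A scaling $N$ consists, for each $n$, of a positive function of $n$ positive variables that is nondecreasing in each of them and satisfies $N(c\mathbf w)=cN(\mathbf w)$. The standard scalings are $w_1$, $\sum_i w_i$ and $(\prod_i w_i)^{1/n}$. The tree mean of $\mathbf A$ with respect to $M$ and $N$ is the vector with components
\[
w_i=M\left(\frac{w_i^1}{N(\mathbf w^1)},\dots,\frac{w_i^S}{N(\mathbf w^S)}\right).
\]
\end{definition}

\begin{example}\label{four}
Let $M$ be the arithmetic mean, let $N$ be the sum, and let
\[
\mathbf A=\begin{pmatrix}
1&4/3&4/3&4/3\\
3/4&1&9&1/9\\
3/4&1/9&1&9\\
3/4&9&1/9&1
\end{pmatrix}.
\]
The 16 spanning trees give
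\[
w_1=\frac1{16}\left[\frac4{13}+3\left(\frac4{37}+\frac{12}{31}+\frac{108}{199}+\frac{12}{103}+\frac4{277}\right)\right]\approx0.238,
\]
and $w_2=w_3=w_4\approx0.254$. Alternative 1 wins all its comparisons and is ranked last. The LLS vector is $(4,3,3,3)/13$.
\end{example}

Matrices of this pattern were used by Boz\'oki \cite{Bozoki} to show the inefficiency of the principal eigenvector.

Characterizations of the geometric mean are known in two neighbouring settings: the synthesis of individual judgements \cite{AS}, and weighting methods for complete matrices \cite{BCG,Csato}. They impose identities, such as reciprocity or invariance under transformations of the matrix. Efficiency is a condition of a different kind, since an inconsistent matrix generally has a continuum of efficient vectors. We show that it nevertheless determines the tree mean.

Section 2 contains this characterization, together with its consequences for rankings. Section 3 deals with complete matrices: it proves the inefficiency of non-geometric power means and the statistical inconsistency of the arithmetic mean. Section 4 concludes with open questions.

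\section{Main result: only the geometric tree mean is always efficient}

\begin{theorem}[multiplicative]\label{main}
Let $M$ be a mean and $N$ a scaling. Assume that $M$ is homogeneous or $N$ is standard. The following are equivalent, where the matrices range over all incomplete pairwise comparison matrices with a connected graph.
\begin{enumerate}
\item[(i)] The tree mean is efficient for every matrix.
\item[(ii)] The tree mean never overrates or underrates an alternative.
\item[(iii)] $M$ is the geometric mean. (If $N$ is the sum, this is asserted only for lists of numbers below 1, as no other lists occur.)
\item[(iv)] The tree mean is LLS optimal for every matrix.
\end{enumerate}
\end{theorem}

The essential case is the scaling $w_1=1$, which we restate in additive form. Put $\mathbf y^s=\log\mathbf w^s$ with $y^s_1=0$, and
\[
m(x_1,\dots,x_S)=\log M(e^{x_1},\dots,e^{x_S}).
\]
A \emph{law} is a probability measure on $\mathbb R$ with finite support and rational masses. By (M2), $m$ is a function of laws. Let $Y_j$ denote the law of $y_j^s$ for a uniformly chosen $s$. The logarithm of the tree mean has components $m(Y_j)$. We write $\delta_x$ for the unit mass at $x$, and $*$ for convolution.

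\begin{theorem}[additive]\label{additive}
Let $M$ be a mean other than the geometric mean. Then there is an incomplete additive matrix $\mathbf B$ with a node $i\ne1$ such that $b_{ik}=0$ for all $k\sim i$, and the numbers $m(Y_k)$, $k\sim i$, have a common value different from $m(Y_i)$.
\end{theorem}

The idea is to build a graph in which the step from $i$ to any of its neighbours spreads out one prescribed atom of a law. Such mean preserving spreads are familiar from the theory of risk \cite{RS}. Taken forwards and backwards, they connect any two laws on a lattice that have the same expectation.

Fix $h>0$, and put
\[
\nu=\tfrac12(\delta_{-h/2}+\delta_{h/2}),\qquad
D_x=\delta_x*\nu*\nu-\delta_x=\tfrac14(\delta_{x-h}-2\delta_x+\delta_{x+h}).
\]

\begin{lemma}\label{gadget}
For every $\lambda_0\in(0,1)$ there is a rational $\theta>0$ with the following property. Let $P$ be a law, let $P(\{x\})\ge\lambda_0$, and let $r\ge2$ be an integer. Then $P+\frac\theta rD_x$ is a law, and there is an additive matrix with a node $i\neq1$ such that
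\[
Y_i=\nu*P,\qquad\text{and}\qquad b_{ik}=0,\quad Y_k=\nu*\Big(P+\frac\theta rD_x\Big)\quad\text{for all }k\sim i.
\]
\end{lemma}

\begin{proof}
\emph{Bundles.} Call $b_{vu}$ the increment of the step from $u$ to $v$. Then $y^s_j$ is the sum of the increments along the path from 1 to $j$ in $T^s$.

Let $R$ be a law and $c>0$ a rational number. Choose an integer $\ell\ge2$ such that $c\ell R(\{z\})$ is an integer for every $z$. A \emph{bundle} from $u$ to $v$, with conductance $c$ and law $R$, consists of $c\ell$ paths from $u$ to $v$. Each has $\ell$ edges and its own new inner nodes. Exactly $c\ell R(\{z\})$ of the paths have total increment $z$.

A spanning tree meets a bundle in one of two ways. Either it omits one edge from every path, which can be done in $\ell^{c\ell}$ ways. Or it contains one whole path and omits one edge from each of the others, which can be done in $c\ell\cdot\ell^{c\ell-1}$ ways. The ratio of the second count to the first is $c$.

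Regard every bundle as a single link, and give ordinary edges conductance 1. A uniform spanning tree then induces a spanning tree of links, with probability proportional to the product of its conductances. Given this tree, the increments across its bundles are independent and have the prescribed laws.

\emph{The graph.} Take the nodes $1,q,u_1,u_2,u_3,k_1,k_2,k_3,i$ and the following links, where $t=1,2,3$. The rational number $\alpha>0$ and the law $Q$ are chosen below.
\begin{center}
\begin{tabular}{|c|c|c|c|}
\hline
link&type&conductance&law\\
\hline\hline
$1\to u_t$&bundle&$\alpha/r$&$\delta_x$\\
$1\to q$&bundle&$1/r$&$Q$\\
$q\to u_t$&bundle&$1/r$&$\delta_0$\\
$u_t\to k_t$&bundle&$1/(r-1)$&$\nu$\\
$k_t\to i$&ordinary edge&$1$&$\delta_0$\\
\hline
\end{tabular}
\end{center}
The neighbours of $i$ are $k_1,k_2,k_3$, and their laws are equal by symmetry.

A tree of links contains both links of the branch $u_tk_ti$, with weight $\frac1{r-1}$, or exactly one of them, with total weight $\frac1{r-1}+1$. So the branch acts as a single link $u_ti$ of conductance $1/r$. Given that the branch is broken, the missing link is $k_ti$ with probability $1/r$, independently of the rest.

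After this reduction the graph is the complete bipartite graph on $\{1,q,i\}$ and $\{u_1,u_2,u_3\}$, with the additional link $1q$. The common factor $1/r$ of the conductances cancels, so the distribution of the reduced tree depends on $\alpha$ only.

Let $\lambda$ be the probability that its path from 1 to $i$ starts with one of the links $1u_t$. The graph remains connected without these links, so $\lambda\to0$ as $\alpha\to0$. Fix $\alpha$ such that $\lambda<\lambda_0$. Let $\theta$ be the probability that the reduced tree is one of the two paths
\[
1,u_2,i,u_3,q,u_1\qquad\text{and}\qquad1,u_3,i,u_2,q,u_1.
\]
Both numbers are rational and $0<\theta\le\lambda$. In particular, $P+\frac\theta rD_x$ is a law. Set $Q=(P-\lambda\delta_x)/(1-\lambda)$.

\emph{The laws.} Every path from 1 to $i$ crosses exactly one bundle $u_tk_t$. Hence
\[
Y_i=\nu*\big(\lambda\delta_x+(1-\lambda)Q\big)=\nu*P.
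\]
The three bundles $u_tk_t$ form a cut, so a path from 1 to $k_1$ crosses one or three of them. If it crosses three, then it is
\[
1,u_2,k_2,i,k_3,u_3,q,u_1,k_1,
\]
or the same path with the indices 2 and 3 exchanged. This event has probability $\theta/r$. Such a path needs $q$ near its end, so it cannot start with the link $1q$, and its first increment is $x$.

Let $\lambda'$ be the probability that the path from 1 to $k_1$ starts with one of the links $1u_t$. As $\nu$ is symmetric,
\[
Y_{k_1}=\nu*\Big(\lambda'\delta_x+(1-\lambda')Q+\frac\theta rD_x\Big).
\]
It remains to show that $\lambda'=\lambda$. These probabilities depend only on the conductances, so they can be calculated with $x=1$ and $Q=\delta_0$. They are then the expectations of $Y_{k_t}$ and $Y_i$, respectively. These expectations are equal by Theorem \ref{BT} and equation (\ref{normal}) at node $i$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{additive}]
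Suppose that there is no such matrix. We show that $m(P)$ is the expectation of $P$ for every law $P$.

Put $\varphi(P)=m(\nu*P)$. Lemma \ref{gadget} gives
\begin{equation}\label{step}
\varphi\Big(P+\frac\theta rD_x\Big)=\varphi(P)\qquad\text{if }P(\{x\})\ge\lambda_0\text{ and }r\ge2,
\end{equation}
where $\theta=\theta(\lambda_0)$.

Let $P$ and $P'$ be laws on $h\mathbb Z$ with equal expectations. We claim that $\varphi(P)=\varphi(P')$. A step (\ref{step}) keeps all atoms and adds $x\pm h$ to the support. So we may assume that both laws have support $\{-Lh,\dots,Lh\}$ for some integer $L\ge1$. Let $2\lambda_0$ be the smallest of their masses, and take the corresponding $\theta$.

The $2L-1$ measures $D_x$ with $x\in h\mathbb Z$, $|x|<Lh$, are linearly independent. They therefore form a basis of the signed measures on this support with total mass and first moment zero. Thus $P'-P=\sum_xc_xD_x$ with rational coefficients $c_x$.

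Choose an integer $J>\sum_x|c_x|/\lambda_0$, and then $r\ge2$ such that all the numbers $rc_x/(J\theta)$ are integers. For $j=0,\dots,J-1$ we can pass from $P+\frac jJ(P'-P)$ to $P+\frac{j+1}J(P'-P)$ by making $r|c_x|/(J\theta)$ steps $\pm\frac\theta rD_x$ for each $x$. Every mass is at least $2\lambda_0$ at the start of such a passage, and changes by less than $\lambda_0$ during it. Hence (\ref{step}) applies to every step, read forwards or backwards. This proves the claim.

Now let $P$ be a law supported on rational numbers, with expectation $\mu$. There are arbitrarily small $h$ for which $h\mathbb Z$ contains both $\mu$ and the support of $P$. For these $h$,
\[
m(\nu*P)=m(\nu*\delta_\mu).
\]
Each side is the value of $m$ on a list whose length does not depend on $h$. Letting $h\to0$ and using (M1) and (M3), we obtain $m(P)=\mu$. By (M1) this extends to all laws. So $M$ is the geometric mean, a contradiction.
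\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
The implication (i)$\Rightarrow$(ii) was noted in Subsection 1.2, and (iii)$\Rightarrow$(iv) is Theorem \ref{BT}.

The implication (iv)$\Rightarrow$(i) is well known, and we include the argument. Let $\mathbf w$ be LLS optimal, and suppose that no error of $\mathbf w'$ exceeds the corresponding error of $\mathbf w$. Orient a known pair so that $\rho=w_i/(a_{ij}w_j)\ge1$, and define $\rho'$ from $\mathbf w'$ in the same way. The errors at $(i,j)$ and $(j,i)$ give $\rho'\le\rho$ and $1/\rho'\le2-1/\rho\le\rho$. So $|\log\rho'|\le|\log\rho|$ for every pair. By uniqueness of the LLS solution, $\mathbf w'$ is proportional to $\mathbf w$, and no error is strictly smaller.

It remains to prove (ii)$\Rightarrow$(iii). In Cases 1--3 we suppose that $M$ is not geometric, and contradict (ii). Let $\mathbf B$ and $i$ be given by Theorem \ref{additive}, and let $n_0$ be the size of $\mathbf B$. Attaching leaves to node 1 changes neither the number of spanning trees nor the neighbours of $i$.

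\emph{Case 1: $N(\mathbf w)=w_1$.} Alternative $i$ is overrated or underrated.

\emph{Case 2: $N(\mathbf w)=(\prod w_j)^{1/n}$.} Attach $t$ leaves $j$ to node 1 with $b_{j1}=0$. Then $N(\mathbf w^s)\to1$ for every $s$ as $t\to\infty$. By (M1), the strict inequalities of Case 1 persist for large $t$.

\emph{Case 3: $M$ is homogeneous and $N$ is arbitrary.} The function $g(\mathbf y)=\log N(e^{\mathbf y})$ is nondecreasing and satisfies $g(\mathbf y+c\mathbf 1)=g(\mathbf y)+c$. Let $L$ bound all the numbers $|y_j^s|$ of $\mathbf B$.

Take $n=1+t(n_0-1)$, and split the coordinates $2,\dots,n$ into $t$ blocks of size $n_0-1$. Start from $(0,-L,\dots,-L)$ and raise the blocks to $L$ one after another. The total increase of $g$ is at most $2L$. So some block raises $g$ by at most $2L/t$.

Place the nodes $2,\dots,n_0$ of $\mathbf B$ on this block. Attach every node $j$ of the other blocks to node 1 as a leaf, with $b_{j1}=L$ in the earlier blocks and $b_{j1}=-L$ in the later ones. By monotonicity, the numbers $g(\mathbf y^s)$ of the new matrix lie in an interval of length $2L/t$. By homogeneity and (M1), the ratios of the tree mean on the nodes of $\mathbf B$ converge to those of Case 1 as $t\to\infty$. Again the strict inequalities persist.

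\emph{Case 4: $N$ is the sum.} Assume (ii). We reduce this case to Case 3. Let $\mathbf x=(x_1,\dots,x_d)$ be a positive list and let $c>0$ satisfy $(1+c)\max_tx_t<1$. Put $\rho_t=x_t/(1-(1+c)x_t)$.

Join nodes 1 and 2 by $d$ paths $1,u_t,2$, with $a_{u_t1}=\varepsilon$ and $a_{u_t2}=\varepsilon/\rho_t$. Attach a leaf 3 to node 2 with $a_{32}=c$. Every spanning tree contains exactly one of the $d$ paths, and they occur equally often. In a tree containing path $t$, the scaled weights of nodes 2 and 3 tend to $x_t$ and $cx_t$ as $\varepsilon\to0$. Condition (ii) at the leaf says that $w_3=cw_2$. Therefore
\[
M(c\mathbf x)=cM(\mathbf x)\qquad\text{whenever }(1+c)\max_tx_t<1.
\]
It follows that, for any positive list $\mathbf x$, the ratio $M(c\mathbf x)/c$ is constant for $0<c<1/(2\max_tx_t)$. Denote this constant by $\widetilde M(\mathbf x)$. Then $\widetilde M$ is a homogeneous mean that agrees with $M$ on lists of numbers below 1. It has the same tree mean as $M$, so it is geometric by Case 3.
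\end{proof}

The failure of efficiency can be seen in the ranking itself.

\begin{corollary}\label{rank}
Let $M$ be a homogeneous mean other than the geometric mean, and let $N$ be standard. Then there is an incomplete matrix in which some alternative wins all its comparisons and is ranked strictly last by the tree mean, or loses all of them and is ranked strictly first. If $M$ is the median or a power mean of order $p\ne0$, then all these wins or losses can be by a factor greater than any prescribed $K$.
\end{corollary}

\begin{proof}
Start with $N(\mathbf w)=w_1$ and the matrix of Theorem \ref{additive}. Suppose that $i$ is underrated, the other case being analogous. Thus $a_{ik}w_k/w_i>K$ for all $k\sim i$, with $K=1$.

Replace each $a_{jk}$ by $a_{jk}d_j/d_k$, where $d_i=(1-\varepsilon)/w_i$ and $d_j=1/w_j$ for $j\ne i$. By homogeneity the new tree mean is proportional to $(d_jw_j)_j$, so $i$ is strictly last. The new comparisons of $i$ are $(1-\varepsilon)a_{ik}w_k/w_i$, and they exceed $K$ for small $\varepsilon$.

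For the other two standard scalings, attach $t$ leaves tied with node 1. The ratios between the numbers $N(\mathbf w^s)/w_1^s$, $s=1,\dots,S$, tend to 1 as $t\to\infty$. So $i$ remains last for large $t$.

For a power mean or the median, $\lim_{t\to\infty}M(x_1^t,\dots,x_S^t)^{1/t}$ is the maximum, the minimum or the upper median. Apply Theorem \ref{additive} to this limiting mean, and multiply the resulting $\mathbf B$ by $t$. The common ratio $w_k/w_i$, calculated with $M$, tends to $0$ or $\infty$ as $t\to\infty$. The argument above then applies with any $K$.
\end{proof}

\noindent\textbf{Remark.} Theorem \ref{main} covers least squares, logarithmic least absolute values, and the other error minimizing methods described in Subsection 1.2. Harker's eigenvector method \cite{Harker} need not be efficient, but it differs from every homogeneous tree mean for a simpler reason. Such a tree mean reproduces the comparison at a leaf exactly. The eigenvector satisfies $\sum_{k\sim j}(a_{jk}w_k-w_j)=(\lambda_{\max}-n)w_j$, and the right hand side is positive if the matrix is inconsistent.

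\begin{example}[An illustration of the proof]
In Lemma \ref{gadget} take $\alpha=1$ and $r=2$. The reduced graph has 135 spanning trees, $\lambda=4/5$ and $\theta=2/135$. Let $x=0$, $h=\log4$ and $Q=\delta_h$. With paths of two edges in all bundles, the matrix has size $22\times22$. Under the scaling $w_1=1$, the weights have the following relative frequencies.
\begin{center}
\begin{tabular}{|c||c|c|c|c|}
\hline
weight&$1/8$&$1/2$&$2$&$8$\\
\hline\hline
node $i$&$0$&$432/1080$&$540/1080$&$108/1080$\\
each neighbour of $i$&$1/1080$&$431/1080$&$539/1080$&$109/1080$\\
\hline
\end{tabular}
\end{center}
Efficiency requires the two rows to have the same mean. Both geometric means are $2^{2/5}$. The arithmetic means are $2$ and $2+1/192$, while the mean $\sqrt{\min\cdot\max}$ gives $2$ and $1$.
\end{example}

\section{Complete matrices and random errors}

The matrices of Section 2 are sparse. This section shows that the defects of the commonly used means remain when all comparisons are known.

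\subsection{Power means near consistency}

\begin{theorem}\label{complete}
Let $n\ge4$, let $M$ be the power mean of order $p\ne0$, and let $N$ be any scaling. There are complete $n\times n$ matrices, arbitrarily close to a consistent one, whose tree mean underrates an alternative if $p>0$ and overrates one if $p<0$.
\end{theorem}

\begin{proof}
The function $g$ from Case 3 above is Lipschitz continuous, so it is differentiable at some point $\mathbf z$. Its gradient $\pi$ at $\mathbf z$ is nonnegative and has sum 1. Choose $i$ with $\pi_i>0$.

Let $\mathbf C$ be the skew-symmetric matrix with elements 1 along a directed triangle that avoids $i$, and zero on all other pairs. Let $\mathbf F$ be skew-symmetric and zero outside row and column $i$. Its elements $f_{ik}$ will be chosen subject to $\sum_kf_{ik}=0$. Consider
\[
b_{jk}=z_j-z_k+hc_{jk}+h^2f_{jk},\qquad h\to0.
\]
Let $\xi$ be the additive weight vector of $\mathbf C$ on a uniformly chosen spanning tree, with $\xi_i=0$. The row sums of $\mathbf C$ are zero, so $\E\xi=0$ by Theorem \ref{BT}.

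The logarithm of the scaled weight of $k$ in that tree is
\[
U_k=z_k-g(\mathbf z)+h(\xi_k-\pi^\top\xi)+o(h).
\]
The logarithm of the tree mean is therefore
\[
y_k=\frac1p\log\E e^{pU_k}=\E U_k+\frac{ph^2}2V_k+o(h^2),\qquad V_k=\E(\xi_k-\pi^\top\xi)^2.
\]
By Theorem \ref{BT}, $\E U_k$ is exactly the mean of row $k$ of $\mathbf B$, up to a term independent of $k$. Hence, for $k\ne i$,
\[
b_{ik}-y_i+y_k=h^2\left[\frac{n-1}nf_{ik}+\frac p2(V_k-V_i)\right]+o(h^2).
\]
Choose the $f_{ik}$ so that all the brackets are equal. Their common value is $\frac p{2(n-1)}\sum_k(V_k-V_i)$. It suffices to show that this sum is positive.

The expression $(\xi_k-c)^2-(\xi_i-c)^2$ is affine in $c$, so
\[
\sum_k(V_k-V_i)=\sum_j\pi_jW_j,\qquad W_j=\E\sum_k\left[(\xi_k-\xi_j)^2-(\xi_i-\xi_j)^2\right].
\]
We evaluate $W_j$ by the edge exchange used in \cite{BT}. A term whose tree $T$ contains the edge $ik$ is zero. Otherwise, let $k'$ follow $i$ on the path from $i$ to $k$, and let $T'=T-ik'+ik$. The map $(T,k)\mapsto(T',k')$ is an involution without fixed points.

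Put $d=\xi_k-\xi_i$ and $u=\xi_i-\xi_j$ in $T$. The term of $(T,k)$ is $2ud+d^2$. In $T'$ we have $\xi_{k'}-\xi_i=-d$. If $j$ lies in the component of $i$ in $T-ik'$, then $\xi_i-\xi_j$ still equals $u$ in $T'$, and the two terms add up to $2d^2$. If $j$ lies in the other component, then $\xi_i-\xi_j=u+d$ in $T'$, and the two terms cancel.

Thus $W_j\ge0$ for all $j$. Moreover $W_i>0$, because $d\ne0$ when $k'k$ is an edge of the triangle and belongs to $T$. Since $\pi_i>0$, the proof is complete.
\end{proof}

\subsection{The arithmetic mean is statistically inconsistent}

Suppose that there are true weights $v_1,\dots,v_n$, and that all the comparisons
\begin{equation}\label{model}
a_{ij}=\frac{v_i}{v_j}e^{\varepsilon_{ij}},\qquad\varepsilon_{ji}=-\varepsilon_{ij},
\end{equation}
are known. The errors $\varepsilon_{ij}$, $i<j$, are independent. Their common distribution $\gamma$ is symmetric about zero, has no atoms, and does not depend on $n$.

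The LLS weights are $v_i\exp(\frac1n\sum_j\varepsilon_{ij})$. For normal errors, for instance, their largest relative error tends to zero in probability. The arithmetic tree mean behaves differently, however small the errors are.

\begin{theorem}\label{bias}
For every symmetric atomless $\gamma$ there is a constant $c>0$ with the following property. Let $n\ge2/c$ and $v_1,\dots,v_n\in[1,K]$. Let $\mathbf w$ be the arithmetic mean of the spanning tree vectors of (\ref{model}), each scaled to unit sum. Then
\begin{equation}\label{shrink}
\frac{\E w_j}{v_j}-\frac{\E w_i}{v_i}\ge\frac{c\,(v_i-v_j)}{2K^2n}\qquad\text{whenever }v_i\ge v_j,
\end{equation}
and consequently
\begin{equation}\label{total}
\sum_i\left|\E w_i-\frac{v_i}{\sum_kv_k}\right|\ge\frac c{4K^2}\cdot\frac1{n^2}\sum_{i,j}|v_i-v_j|.
\end{equation}
\end{theorem}

For example, if half of the true weights are 1 and the others are 2, then the expected $\ell_1$ error is at least $c/32$ for all large even $n$. As this error is bounded, it does not tend to zero in probability.

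Choose a uniform spanning tree of the complete graph, independently of the errors. Its weight vector is proportional to $(v_je^{\xi_j})_j$, where $\xi_1=0$ and the increments of $\xi$ along the tree edges are independent with distribution $\gamma$. The bias arises because, however large $n$ is, a single node tends to carry a fixed share of $\sum_je^{\xi_j}$.

\begin{lemma}\label{peak}
Let $H_n=\max_j\xi_j$ and $Z_n=\sum_je^{\xi_j-H_n}$. Then $\sup_n\E Z_n<\infty$.
\end{lemma}

The proof estimates the probability that the root is near the maximum. Estimates of order $1/n$ for such events were obtained by Le Gall \cite{LeGall}, by re-rooting and under a tail assumption. We need an explicit dependence on the distance from the maximum.

\begin{proof}
The maximum is almost surely attained at one node, since $\gamma$ has no atoms. By the symmetry among the nodes,
\begin{equation}\label{reroot}
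\Pr(H_n=0)=\frac1n,\qquad\E Z_n=n\,\E e^{-H_n}.
\end{equation}

We use two standard facts about the Galton--Watson tree $\tau$ with Poisson(1) offspring.
\begin{enumerate}
\item[(a)] It has $n$ nodes with probability $q_n=e^{-n}n^{n-1}/n!$, which decreases in $n$. Given this event, it has the shape of a uniform spanning tree of the complete graph, rooted at node 1 \cite{Aldous}.
\item[(b)] The expected number of nodes $u$ at depth $k$ for which $(\tau,u)$ has a given property equals the probability of that property for $(\tau^*,u_k)$. Here $\tau^*$ is a path $u_0,\dots,u_k$, rooted at $u_0$, with an independent copy of $\tau$ growing from each of its nodes. This is the spinal decomposition \cite{LPP} for Poisson(1) offspring.
\end{enumerate}
In both trees, label the root by 0 and let the labels have independent increments with distribution $\gamma$. The \emph{stem} of $\tau^*$ consists of the trees growing from $u_0,\dots,u_{k-1}$ and the $k$ edges of the path.

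The probability that a sum of $\kappa$ independent increments lies in $(-2,2)$ tends to zero as $\kappa\to\infty$, because $\gamma$ is nondegenerate. By symmetry we can fix $\kappa$ so that the sum is at most $-2$ with probability at least $1/3$.

A \emph{block} consists of $\kappa$ consecutive nodes of the path, the trees growing from them, and the $\kappa$ path edges leading on from them. Call it \emph{good} if its path increments add up to at most $-2$, its trees have at most $L$ nodes in total, and none of its labels exceeds its first label by more than $L$. Fix an integer $L$ so that a block is good with probability at least $1/4$.

There are also $k_0$ and $c_0>0$ such that, with probability $c_0$, the first $k_0$ trees are single nodes and the first $k_0$ path increments are negative with sum at most $-L$.

Let $t\ge1$ be an integer and put $k=k_0+t\kappa$. With probability at least $c_04^{-t}$, the stem starts in this way and continues with $t$ good blocks. All its labels are then nonpositive, and $u_k$ has label at most $-2t$. The number of nodes in its trees takes at most $tL$ values. So for some $s$, these properties hold with exactly $s$ nodes with probability at least $c_04^{-t}/(tL)$.

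Now count the nodes of $\tau$ at depth $k$ whose subtree has exactly $n$ nodes, on the event that $\tau$ has $n+s$ nodes and no positive label. By (a) and (b), the expected count is at least
\[
\frac{c_04^{-t}}{tL}\,q_n\Pr(H_n\le2t).
\]
These subtrees are disjoint, so there are at most $(n+s)/n$ of them. By (a) and (\ref{reroot}), the expected count is at most
\[
\frac{n+s}n\cdot\frac{q_{n+s}}{n+s}\le\frac{q_n}n.
\]
Thus $n\Pr(H_n\le2t)\le tL4^t/c_0$ for all $n$ and $t$. Finally,
\[
\E Z_n\le n\sum_{t\ge1}e^{-2(t-1)}\Pr(H_n\le2t)\le\frac{e^2L}{c_0}\sum_{t\ge1}t\left(\frac4{e^2}\right)^t<\infty.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{bias}]
Put $p_j=e^{\xi_j}/\sum_ke^{\xi_k}$. The distribution of $(p_1,\dots,p_n)$ is invariant under permutations, and $\max_jp_j=1/Z_n$. Let $c=(\sup_n\E Z_n)^{-2}$. Jensen's inequality gives $\E\sum_jp_j^2\ge\E Z_n^{-2}\ge c$. So for $i\ne j$ and $n\ge2/c$,
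\[
\E(p_i-p_j)^2=\frac2{n-1}\Big(\E\sum_kp_k^2-\frac1n\Big)\ge\frac cn.
\]

Let $X=\sum_kv_kp_k$. Then $\E w_i/v_i=\E(p_i/X)$. Let $X'$ be obtained from $X$ by exchanging $p_i$ and $p_j$. Both lie in $[1,K]$, and $X-X'=(v_i-v_j)(p_i-p_j)$. By permutation invariance,
\[
\frac{\E w_j}{v_j}-\frac{\E w_i}{v_i}
=\frac12\,\E\left[(p_i-p_j)\Big(\frac1{X'}-\frac1X\Big)\right]
=\frac{v_i-v_j}2\,\E\frac{(p_i-p_j)^2}{XX'}.
\]
This proves (\ref{shrink}).

Put $\beta_i=\E w_i/v_i-1/\sum_kv_k$. By (\ref{shrink}),
$|\beta_i|+|\beta_j|\ge c|v_i-v_j|/(2K^2n)$ for all $i$ and $j$. Summing over $i$ and $j$ and using $v_i\ge1$ gives (\ref{total}).
\end{proof}

\section{Conclusions}

The equivalence in Theorem \ref{BT} is the only one between a tree mean and an efficient weighting method for incomplete matrices. This holds for every mean in the sense of Definition \ref{mean} under the standard scalings, and for every homogeneous one under any scaling. In particular, replacing the geometric mean by the median, for the sake of robustness, gives up efficiency.

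The arithmetic and geometric versions of the spanning tree approach also differ on complete matrices. With vectors of unit sum, the arithmetic version can rank last an alternative that wins every comparison. In model (\ref{model}) it shifts weight from the better alternatives to the worse ones. This bias belongs to the mean over all trees, so sampling more trees cannot remove it.

Three questions remain open. First, Theorem \ref{main} uses incomplete matrices of unbounded size, while Theorem \ref{complete} treats only power means. We do not know which general means are efficient on complete matrices alone. Second, aggregations that are not componentwise, such as the geometric median of the vectors, lie outside our definition. So do those that weight the trees by their fit to the data. Third, Theorem \ref{bias} gives only a lower bound, and the limiting bias as a function of the error distribution is unknown.

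\end{document}
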